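\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\param}{\theta}
\newcommand{\TruParam}{{\theta_{\star}}}
\newcommand{\est}{{\hat{\theta}_{T}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Data}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of an Upper Bound on the Minimax Rate for Estimating a Prior over a VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Prior Estimation}
\institute{}
\maketitle

\begin{abstract}
Yang, Hanneke, and Carbonell bounded the rate at which a prior with an $\alpha$-H\"{o}lder density over a class of VC dimension $d$ can be estimated from $T$ independent tasks, each contributing $d$ labeled examples. We give a short, self-contained proof of their theorem. Its one combinatorial ingredient is the edge bound for the one-inclusion graph, and its one statistical ingredient is the variance of a binomial. The argument also improves the rate to $T^{-\alpha/(8d+4\alpha)}$, whose exponent is within a factor of four of that in their lower bound.
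\end{abstract}

\section{Introduction}

A learner that meets many related tasks can hope to do better on the later ones because of what it saw in the earlier ones. In a standard model of such \emph{transfer learning}, the target concepts are drawn independently from an unknown prior, and what carries over between tasks is an estimate of that prior \cite{baxter:97,yang:13}. A mail provider, for example, may collect only a handful of spam labels from each user. These say little about any one user, but over many users they may reveal how preferences are distributed.

Yang, Hanneke, and Carbonell \cite{yang:13} proved that, over a class of VC dimension $d$, consistent estimation within a totally bounded family of priors is possible from just $d$ examples per task. The main theorem of their subsequent paper \cite{yang:15} gives a rate of convergence for priors with H\"{o}lder smooth densities. The proof there, which is the only one we know of, passes from the prior to the labels of $k$ random points, and from $k$ points to $d$ points. It relies on the PAC bound, Sauer's lemma, a count of the leaves of a recursion tree, two results from \cite{yang:13}, covering numbers for the concept space and for the smooth densities on it, and Yatracos's skeleton estimate \cite{yatracos:85}. The leaf count is not correct as stated (see Appendix~\ref{app:count}).

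Here we keep the route through $k$ points, but use none of these tools. There are two observations behind the simplification. The first is that deleting a random one of $m$ coordinates destroys, on average, at most a $2d/m$ fraction of the $\ell_1$ norm of a signed measure on a VC class, because mass can cancel only along edges of the one-inclusion graph. This reduces the passage from $k$ to $d$ to a telescoping product. The second is that it is enough to estimate, for each concept, the probability that it is consistent with the data of a task. The errors in these estimates need only be small on average, so no covering or uniform convergence argument is required. The resulting bound is stronger than the original.

Several of the ideas we use are borrowed. The edge bound and its inductive proof are due to Haussler, Littlestone, and Warmuth \cite{hlw:94}. Its weighted form underlies Haussler's packing bound \cite{haussler:95} and the analysis of the Gibbs algorithm by Haussler, Kearns, and Schapire \cite{hks:94}, which we repeat in Step~1 below. Wu \cite[Lemma~3]{wu:26} iterates the edge bound over random deletions to count the traces of a set system, and our first observation is an analogue for signed measures. Walking to an unrealized labeling, which we do only for $m \leq 2d$ points, is the idea of \cite{yang:13}. Our estimator is a variant of minimum distance estimation with kernel mean embeddings \cite{briol:19,cherief:22}.

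\section{The Setting}

We work in the model of \cite{yang:15}. Fix a distribution $\D$ on a measurable space $\X$, and a class $\C$ of classifiers $h : \X \to \{-1,+1\}$ of VC dimension $d$, where $1 \leq d < \infty$. The class carries the metric $\rho(h,g) = \D(\{x : h(x) \neq g(x)\})$ and the associated Borel $\sigma$-algebra. As usual, $(h,x) \mapsto h(x)$ is taken to be measurable, so that the label given by a random concept to a random point is a random variable.

We are given a reference probability measure $\pi_0$ on $\C$, and a family of priors $\{\pi_\param : \param \in \Theta\}$ having densities $f_\param$ with respect to $\pi_0$. Write $\|\cdot\|_1$ for the norm of $L_1(\pi_0)$. The total variation distance between two priors is then $\|\pi_\param - \pi_{\param'}\| = \frac12 \|f_\param - f_{\param'}\|_1$. Given $L > 0$ and $0 < \alpha \leq 1$, call a function $f$ on $\C$ \emph{$(L,\alpha)$-H\"{o}lder smooth} when $|f(h) - f(g)| \leq L\rho(h,g)^\alpha$ for all $h,g \in \C$.

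The data come from an unknown $\TruParam \in \Theta$. Task $t$ has a target $h^*_t \sim \pi_\TruParam$ and points $X_{t1},\ldots,X_{td} \sim \D$, and all of these variables are independent, within and across tasks. An estimator $\est \in \Theta$ sees only the samples
\[
\Data^t_d = \big( (X_{ti}, h^*_t(X_{ti})) \big)_{i \leq d}, \qquad t = 1,\ldots,T.
\]
Theorem~1 of \cite{yang:15} asserts that, if every $f_\param$ is $(L,\alpha)$-H\"{o}lder smooth, then some estimator achieves
\begin{equation}
\label{eqn:original}
\sup_{\TruParam \in \Theta} \E \|\pi_\est - \pi_\TruParam\| = \tilde{O}\big(L T^{-b}\big),
\qquad b = \frac{\alpha^2}{2(d+2\alpha)(\alpha + 2(d+1))}.
\end{equation}

\section{An Upper Bound}

We prove the following explicit strengthening of \eqref{eqn:original}, valid for all $\C$, $\D$, and $\pi_0$ as above.

\begin{theorem}
\label{thm:main}
Suppose every $f_\param$ is $(L,\alpha)$-H\"{o}lder smooth. For each $T \geq 1$, there is an estimator $\est = \est(\Data^1_d,\ldots,\Data^T_d)$ with
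\[
\sup_{\TruParam \in \Theta} \E \|\pi_\est - \pi_\TruParam\|
\;\leq\; L \min\Big\{1,\; 4^{d+2} (L^2 T)^{-\frac{\alpha}{8d+4\alpha}}\Big\}
\;\leq\; 16\, L\, (L^2 T)^{-b}.
\]
\end{theorem}

For $L \geq 1$, the right side is at most $16 L T^{-b}$. Moreover $\alpha/(8d+4\alpha) > b$, so for every $L > 0$ the risk is $o(LT^{-b})$ as $T \to \infty$. Thus \eqref{eqn:original} follows, with no logarithmic factors.

The proof uses the edge bound of \cite{hlw:94} in weighted form. An \emph{edge in direction $i$} of the cube $\{-1,+1\}^m$ is an unordered pair of vertices that differ in coordinate $i$ alone. We write $\sum_{u \sim v}$ for a sum over all edges, and $\sum_{u \sim_i v}$ for a sum over those in direction $i$. For a nonnegative function $w$ on the cube, put $|w| = \sum_y w(y)$.

\begin{lemma}
\label{lem:edges}
Let $m,d \geq 0$. If the support of $w : \{-1,+1\}^m \to [0,\infty)$ shatters no set of $d+1$ coordinates, then
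\[
e(w) := \sum_{u \sim v} \min\{w(u),w(v)\} \leq d\,|w|.
\]
\end{lemma}
\begin{proof}
We use induction on $m$. If $m = 0$ or $d = 0$, the support contains no edge, so $e(w) = 0$. Otherwise, for $y \in \{-1,+1\}^{m-1}$, let $w^+(y)$ and $w^-(y)$ be the larger and the smaller of $w(y,-1)$ and $w(y,+1)$. The support of $w^+$ shatters no $d+1$ coordinates. The support of $w^-$ shatters no $d$ coordinates, since that of $w$ would shatter these together with coordinate $m$.

The edges in direction $m$ contribute $|w^-|$ to $e(w)$. The other edges come in pairs, one pair above each edge $\{u,v\}$ of the smaller cube. Of the two contributions from such a pair, the larger is at most $\min\{w^+(u),w^+(v)\}$, and the smaller equals $\min\{w^-(u),w^-(v)\}$. Hence
\[
e(w) \leq e(w^+) + e(w^-) + |w^-| \leq d|w^+| + (d-1)|w^-| + |w^-| = d|w|.
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
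For $h \in \C$, let $\hat{F}(h)$ be the fraction of the $T$ tasks in which $h$ labels all $d$ examples correctly, and define
\[
F_\param(h) = \int (1-\rho(h,g))^d \, \pi_\param(\mathrm{d}g).
\]
Choose $\est$ to minimize $\|F_\param - \hat{F}\|_1$ over $\Theta$, to within $1/\sqrt{T}$.\footnote{To make the choice measurable, recall that a VC class is totally bounded under $\rho$ \cite{dudley:78}, so that $L_1(\pi_0)$ is separable. Fix a sequence $(F_{\param_j})$ dense in $\{F_\param : \param \in \Theta\}$, and take the first $\param_j$ that qualifies.} The triangle inequality gives $\|F_\est - F_\TruParam\|_1 \leq 2\|\hat{F} - F_\TruParam\|_1 + 1/\sqrt{T}$. For each $h$, the count $T\hat{F}(h)$ is ${\rm Binomial}(T,F_\TruParam(h))$, so $\E|\hat{F}(h) - F_\TruParam(h)| \leq 1/(2\sqrt{T})$. Integrating over $h$, we obtain
\begin{equation}
\label{eqn:estimate}
\E \|F_\est - F_\TruParam\|_1 \leq 2/\sqrt{T}.
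\end{equation}

It remains to show that two priors are close whenever their functions $F_\param$ are close. Fix $\param,\param' \in \Theta$ and set $f = f_\param - f_{\param'}$. This function is $(2L,\alpha)$-H\"{o}lder smooth and has $\pi_0$-mean zero. Since $\rho \leq 1$, it follows that $|f| \leq 2L$, and in particular $\|\pi_\param - \pi_{\param'}\| \leq L$.

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $\D$. The first $m$ of these points split $\C$ into cells $\C_y = \{h \in \C : h(X_i) = y_i \text{ for all } i \leq m\}$, indexed by $y \in \{-1,+1\}^m$. Put
\[
\mu(y) = \int_{\C_y} f \dd\pi_0,
\qquad
\Delta_m = \E \sum_{y \in \{-1,+1\}^m} |\mu(y)|.
\]
We will use the weights $w(y) = \pi_0(\C_y)$ and $w(y) = |\mu(y)|$. Both vanish when $\C_y$ is empty, so both satisfy the hypothesis of Lemma~\ref{lem:edges}. Also, permuting $X_1,\ldots,X_m$ permutes the coordinates of the cube, so in each edge sum below all directions have the same expected contribution.

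Fix an integer $k \geq 2d$. We bound $\|f\|_1$ in terms of $\Delta_k$, then $\Delta_k$ in terms of $\Delta_d$, and then $\Delta_d$ in terms of $\|F_\param - F_{\param'}\|_1$.

\medskip\noindent\emph{Step 1: From the priors to $k$ points.}
Given the points, draw $h \sim \pi_0$, let $\C_y$ be its cell with respect to $X_1,\ldots,X_k$, and draw $g$ from $\pi_0$ conditioned on $\C_y$. Given $h$ and the points, $f(g)$ has mean $\mu(y)/\pi_0(\C_y)$, and the absolute value of this mean has expectation $\Delta_k$. By smoothness and Jensen's inequality,
\[
\|f\|_1 = \E|f(h)| \leq \Delta_k + \E|f(h) - f(g)| \leq \Delta_k + 2L\big(\E\rho(h,g)\big)^\alpha.
\]
The pair $(h,g)$ is independent of $X_{k+1}$, so $\E\rho(h,g) = \P(h(X_{k+1}) \neq g(X_{k+1}))$. With $w(y) = \pi_0(\C_y)$ on $\{-1,+1\}^{k+1}$, and reading $0/0$ as $0$, this probability is
\[
\E \sum_{u \sim_{k+1} v} \frac{2\,w(u)w(v)}{w(u)+w(v)}
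\leq 2\,\E \sum_{u \sim_{k+1} v} \min\{w(u),w(v)\}
= \frac{2\,\E\, e(w)}{k+1} \leq \frac{2d}{k+1},
\]
by Lemma~\ref{lem:edges} and $|w| = 1$. Therefore
\begin{equation}
\label{eqn:prior-to-k}
\|f\|_1 \leq \Delta_k + 2L\Big(\frac{2d}{k+1}\Big)^{\alpha}.
\end{equation}

\medskip\noindent\emph{Step 2: From $k$ points to $d$ points.}
Let $m > d$, and now take $w(y) = |\mu(y)|$ on $\{-1,+1\}^m$, so that $\E|w| = \Delta_m$. Discarding $X_m$ merges the two cells on each edge in direction $m$. Thus
\[
m\,\Delta_{m-1} = m\,\E \sum_{u \sim_m v} |\mu(u) + \mu(v)| \geq \E \sum_{u \sim v} |w(u) - w(v)|.
\]
We bound the last sum from below in two ways. Since each vertex lies on $m$ edges and $|p-q| = p + q - 2\min\{p,q\}$, the sum equals $m|w| - 2e(w)$, which is at least $(m-2d)|w|$ by Lemma~\ref{lem:edges}. Also, $w$ vanishes at some vertex because $m > d$, and the edges of a path from that vertex to a maximizer of $w$ already contribute at least $\max_y w(y) \geq 2^{-m}|w|$. Hence
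\[
m\,\Delta_{m-1} \geq \max\{m-2d,\; 2^{-m}\}\,\Delta_m.
\]
Using the first bound for $m > 2d$ and the second for $d < m \leq 2d$, we get
\begin{equation}
\label{eqn:k-to-d}
\Delta_k \leq \Delta_d \prod_{m=2d+1}^{k} \frac{m}{m-2d} \prod_{m=d+1}^{2d} m2^m
\leq \binom{k}{2d} (2d)!\, 4^{d^2} \Delta_d
\leq (2^d k)^{2d} \Delta_d.
\end{equation}

\medskip\noindent\emph{Step 3: From $d$ points to the functions $F_\param$.}
Two fixed concepts $h,g$ share a cell with respect to $X_1,\ldots,X_d$ with probability $(1-\rho(h,g))^d$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{align}
\Delta_d^2 \leq 2^d\, \E \sum_{y \in \{-1,+1\}^d} \mu(y)^2
&= 2^d \iint (1-\rho(h,g))^d f(h) f(g) \,\pi_0(\mathrm{d}g)\,\pi_0(\mathrm{d}h) \notag\\
&= 2^d \int f\,(F_\param - F_{\param'}) \dd\pi_0
\leq 2^{d+1} L\, \|F_\param - F_{\param'}\|_1.
\label{eqn:d-to-F}
\end{align}

\medskip\noindent\emph{Step 4: The choice of $k$.}
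Inequalities \eqref{eqn:prior-to-k}--\eqref{eqn:d-to-F} hold for every pair $\param,\param'$, so we may apply them to $\est,\TruParam$. Taking expectations, and using Jensen's inequality and \eqref{eqn:estimate},
\begin{align*}
\E\|\pi_\est - \pi_\TruParam\|
&\leq L\Big(\frac{2d}{k+1}\Big)^{\alpha} + \frac12 (2^d k)^{2d} \Big(\frac{2^{d+2}L}{\sqrt{T}}\Big)^{1/2} \\
&\leq L\Big(\frac{2d}{k+1}\Big)^{\alpha} + L\,(2^{d+1}k)^{2d} (L^2T)^{-1/4}.
\end{align*}
This is also true for $0 \leq k < 2d$, since the first term is then at least $L$. Set $s = (L^2T)^{1/(8d+4\alpha)}$ and $k = \lfloor s/2^{d+1} \rfloor$. The first term is at most $d\,2^{d+2} L s^{-\alpha}$ and the second is at most $Ls^{-\alpha}$, so the risk is at most $4^{d+2} L s^{-\alpha}$. As it is also at most $L$, the first inequality of the theorem is proved.

For the second, the ratio of $b$ to $\alpha/(8d+4\alpha)$ is
\[
\lambda = \frac{2\alpha}{d+2\alpha} \cdot \frac{2d+\alpha}{2d+2+\alpha} < \frac{2}{d+2} < 1.
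\]
The claim follows from $\min\{1,x\} \leq x^\lambda$ and $4^{(d+2)\lambda} \leq 16$.
\qed
\end{proof}

\section{Comparison with the Minimax Lower Bound}

Theorem~2 of \cite{yang:15} states that, for all $d$, $L$, and $\alpha$, there is a constant $C(d,L,\alpha) > 0$ with the following property. For each $T$, there are $\X$, $\C$, $\D$, $\pi_0$, and a family of $(L,\alpha)$-H\"{o}lder smooth densities, for which every estimator has worst-case risk at least
\[
C(d,L,\alpha)\, T^{-\frac{\alpha}{2(d+\alpha)}}.
\]
Its authors asked whether the slower form $T^{-\Theta(\alpha^2/(d+\alpha)^2)}$ of \eqref{eqn:original} might be optimal for some classes. Theorem~\ref{thm:main} shows that it is not. Indeed, our bound is uniform over $\C$, $\D$, and $\pi_0$, and its exponent is more than a quarter of the exponent above. The two results together place the worst-case minimax rate at $T^{-\Theta(\alpha/(d+\alpha))}$.

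\section{Open Problems}

The exact exponent is still unknown; it lies between $\alpha/(8d+4\alpha)$ and $\alpha/(2d+2\alpha)$. Our argument suggests two places to look for an improvement. Can the factor $k^{2d}$ in \eqref{eqn:k-to-d} be lowered to $k^d$? And can an equally simple estimator avoid the square root that is lost through \eqref{eqn:d-to-F}? Making both changes would give the exponent of the lower bound.

\appendix

\section{The Leaf Count in the Original Proof}
\label{app:count}

This appendix is not needed for Theorem~\ref{thm:main}. It explains why Step~2 replaces the tree argument of \cite{yang:15} instead of shortening it. That argument bounds the number of relevant leaves by $(k-d)^2 d$. It concludes that, for any labeling of $k$ points, the difference between its probabilities under two priors is at most $(k-d)^2 d$ times the largest such difference for a labeling of at most $d$ of those points. This fails for $d \geq 3$, as a variant of the parity construction from the same paper shows.

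Let $\D$ be uniform on $\X = \{1,\ldots,k\}$. Identify each classifier with its set of positive points, let $\C$ consist of the sets of size at most $d$, and let $\pi_0$ be uniform on $\C$. For each $S \subseteq \X$ of size $d$, let $\nu_S$ be the signed measure that gives mass $(-1)^{|H|}$ to every $H \subseteq S$, and put $\nu = \sum_S \nu_S$.

Consider an event prescribing the labels on a set $D$ of at most $d$ points. Its $\nu_S$-mass is $\pm 1$ if $S = D$. Otherwise its $\nu_S$-mass is zero, as one sees by flipping the label of a point of $S \setminus D$. So every such event has $\nu$-mass at most $1$ in absolute value, and taking $D = \emptyset$ gives $\nu(\C) = 0$. In contrast, the all-negative labeling of $\X$ has $\nu$-mass $\binom{k}{d}$.

For small $\varepsilon > 0$, both $\pi_0$ and $\pi_0 + \varepsilon\nu$ are priors with $(L,\alpha)$-H\"{o}lder smooth densities. The claimed inequality would then give $\binom{k}{d} \leq (k-d)^2 d$, which is false for $d \geq 3$ and large $k$; at $d = 3$ and $k = 20$ it reads $1140 \leq 867$. The purpose of the claim in \cite{yang:15} is to compare $k$ points with $d$ points at a cost polynomial in $k$, and \eqref{eqn:k-to-d} supplies such a comparison.

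\end{document}
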